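# A short complexity proof for a long-step interior point algorithm for linear programming based on the algebraic equivalent transformation

Claude

*Autonomous unpublished manuscript*

**Abstract** E.-Nagy and Varga introduced a long-step interior point algorithm for linear optimization that combines the Ai–Zhang decomposition of the Newton direction with the transformation $\varphi(t)=t-\sqrt t$. They proved that, for the parameters $\beta=\tau=1/8$ and a starting point in their wide neighbourhood, it needs $O(\sqrt n\log(\mathbf x_0^T\mathbf s_0/\varepsilon))$ iterations. We give a short, self-contained proof of this theorem. After a step, the mean of the scaled primal and dual vectors is at least one in every coordinate, while their difference has small norm. These two facts yield both strict feasibility and proximity to the central path. The proof applies to all fixed parameters $0<\beta<1$ and $0<\tau\le 1/4$.

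**Keywords** Linear optimization · Interior point algorithms · Wide neighbourhood · Algebraic equivalent transformation technique

**JEL Classification Number:** C61

## 1 Introduction

This paper simplifies the complexity analysis of a long-step interior point algorithm for the pair of linear programs

$$
\left.\begin{aligned}\min\ &\mathbf c^T\mathbf x\\ A\mathbf x&=\mathbf b\\ \mathbf x&\ge\mathbf 0\end{aligned}\right\}
\qquad\qquad
\left.\begin{aligned}\max\ &\mathbf b^T\mathbf y\\ A^T\mathbf y+\mathbf s&=\mathbf c\\ \mathbf s&\ge\mathbf 0\end{aligned}\right\}
\tag{1}
$$

whose data are a matrix $A\in\mathbb R^{m\times n}$ of rank $m$ and vectors $\mathbf b\in\mathbb R^m$, $\mathbf c\in\mathbb R^n$.

The classical iteration bound in a wide neighbourhood of the central path is $O(nL)$ [8], which exceeds the short-step bound by a factor of $\sqrt n$. Ai and Zhang [1] removed this factor by splitting the right-hand side of the Newton system according to sign and giving each part its own step-length. Potra [9] extended their approach to sufficient linear complementarity problems.

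A second line of work begins with Darvay [2], who obtained new search directions by applying a function $\varphi$ to the centering equation. He analysed a short-step method for $\varphi(t)=\sqrt t$, and Darvay, Papp and Takács [3] did so for $\varphi(t)=t-\sqrt t$. The two lines were joined by Darvay and Takács [4] for the first function, and by E.-Nagy and Varga [5] for the second. The latter authors went on to treat complementarity problems [6] and a class of functions [7].

Theorem 1 of [5] states that, for $\beta=\tau=1/8$ and a starting point in the wide neighbourhood, the algorithm stops after $O(\sqrt n\log(\mathbf x_0^T\mathbf s_0/\varepsilon))$ iterations. Its proof passes through eleven lemmas and two corollaries, imports two results from [1], and relies on a numerical evaluation of a function of $\beta$ and $\tau$. We prove the theorem for the same algorithm, neighbourhood and step-lengths, for all fixed $0<\beta<1$ and $0<\tau\le1/4$. The only tools are three scalar identities, the orthogonality of the primal and dual steps, and the Cauchy–Schwarz inequality.

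Several ingredients come from earlier work. Writing the product of the primal and dual steps as a difference of squares is standard in short-step analyses [10]. In particular, Darvay [2] expressed the complementarity products after a full Newton step through the vector $\mathbf e-\mathbf q^2/4$ that appears below, and [3] adapts this argument to $t-\sqrt t$. Our estimates of the norm of the step and of the duality gap follow the pattern of [1, 5].

Our contribution is to apply the full-step argument directly to the split step, by means of the single inequality (7). It holds however large the coordinates of the current point are, and it makes most of the intermediate estimates of [5] unnecessary. We know of no shorter proof of the theorem. Our detailed comparison is with the working paper [5]; we did not have the texts of its journal version or of [6, 7] at hand.

We keep the notation of [5]. Products, quotients, powers and inequalities of vectors are taken coordinate by coordinate, and $\mathbf e$ is the all-one vector. We put $\mathbf u^+=\max\{\mathbf u,\mathbf 0\}$ and $\mathbf u^-=\min\{\mathbf u,\mathbf 0\}$, so that $\mathbf u=\mathbf u^++\mathbf u^-$. The Euclidean norm is $\|\cdot\|$, the $L^1$ norm is $\|\cdot\|_1$, and logarithms are natural.

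Section 2 recalls the search direction and collects the scalar inequalities. Section 3 states the algorithm and proves the theorem. Section 4 compares the argument with that of [5] and treats some variants, and Section 5 concludes.

## 2 The algebraic equivalent transformation technique

The strictly feasible points of (1) form the set

$$
\mathcal F_+=\{(\mathbf x,\mathbf y,\mathbf s):A\mathbf x=\mathbf b,\ A^T\mathbf y+\mathbf s=\mathbf c,\ \mathbf x>\mathbf 0,\ \mathbf s>\mathbf 0\}.
$$

The duality gap of such a point is $\mathbf c^T\mathbf x-\mathbf b^T\mathbf y=\mathbf x^T\mathbf s$, and the point is called $\varepsilon$-optimal if this gap is at most $\varepsilon$. Given an update parameter $\tau\in(0,1)$, put

$$
\mu=\frac{\mathbf x^T\mathbf s}{n},\qquad \mathbf v=\sqrt{\frac{\mathbf x\mathbf s}{\tau\mu}},\qquad\text{so that}\qquad \|\mathbf v\|^2=\frac n\tau. \tag{2}
$$

Darvay's technique [2] rewrites the centering equation $\mathbf x\mathbf s=\nu\mathbf e$ as $\varphi(\mathbf x\mathbf s/\nu)=\varphi(\mathbf e)$ before linearizing it. For the target $\nu=\tau\mu$, the resulting Newton system is

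$$
\left.\begin{aligned}
A\Delta\mathbf x&=\mathbf 0\\
A^T\Delta\mathbf y+\Delta\mathbf s&=\mathbf 0\\
\mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s&=\tau\mu\,\mathbf v\mathbf p,
\end{aligned}\right\}
\qquad p_i=p(v_i),\quad p(t)=\frac{\varphi(1)-\varphi(t^2)}{t\,\varphi'(t^2)}.
\tag{3}
$$

Since $A\operatorname{diag}(\mathbf x/\mathbf s)A^T$ is positive definite, this system has a unique solution whatever vector stands in place of $\mathbf p$. For $\varphi(t)=t-\sqrt t$ we have

$$
p(t)=\frac{2t(1-t)}{2t-1},\qquad t>\frac12 .
$$

This function has the sign of $1-t$. We need three further properties of it.

**Lemma 1** *Let $t>1/2$. Then*

(a) $p(t)\ge 2(1-t)$;

(b) $-t<\min\{p(t),0\}\le 1-t$;

(c) $p(t)\le 2(1-t^2)$ *if* $1/2\le t^2\le 1$.

*Proof* Part (b) is trivial for $t\le1$. Everything else can be read off from the identities

$$
p(t)-2(1-t)=\frac{2(1-t)^2}{2t-1},\qquad
p(t)+t=\frac{t}{2t-1},\qquad
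2(1-t^2)-p(t)=\frac{2(1-t)(2t^2-1)}{2t-1},
$$

where the middle fraction lies in $(0,1)$ for $t>1$. $\square$

## 3 The algorithm

Let $(\Delta\mathbf x_-,\Delta\mathbf y_-,\Delta\mathbf s_-)$ and $(\Delta\mathbf x_+,\Delta\mathbf y_+,\Delta\mathbf s_+)$ solve (3) with $\mathbf p$ replaced by $\mathbf p^-$ and by $\mathbf p^+$, respectively. For step-lengths $\alpha=(\alpha_1,\alpha_2)$, the next point is

$$
(\mathbf x(\alpha),\mathbf y(\alpha),\mathbf s(\alpha))=(\mathbf x,\mathbf y,\mathbf s)+\alpha_1(\Delta\mathbf x_-,\Delta\mathbf y_-,\Delta\mathbf s_-)+\alpha_2(\Delta\mathbf x_+,\Delta\mathbf y_+,\Delta\mathbf s_+). \tag{4}
$$

It satisfies the equality constraints of (1). As in [5], we always take $\alpha_2=1$. The quantities $\mu$, $\mathbf v$, $\mathbf p$ of the new point are written $\mu(\alpha)$, $\mathbf v(\alpha)$, $\mathbf p(\alpha)$.

### 3.1 Wide neighbourhood

The algorithm of [5] works in the neighbourhood

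$$
\mathcal W(\tau,\beta)=\Big\{(\mathbf x,\mathbf y,\mathbf s)\in\mathcal F_+:\ \mathbf v>\tfrac12\mathbf e\ \text{ and }\ \|\mathbf p^+\|\le\beta\Big\}.
$$

This set is wide in the usual sense: it contains every strictly feasible point with $\mathbf x\mathbf s\ge\tau\mu\mathbf e$, because $\mathbf p^+=\mathbf 0$ there.

> **Algorithm 1**
>
> **Input:** $A,\mathbf b,\mathbf c$, parameters $\tau,\beta$, an accuracy $\varepsilon>0$, and $(\mathbf x_0,\mathbf y_0,\mathbf s_0)\in\mathcal W(\tau,\beta)$.
>
> Set $(\mathbf x,\mathbf y,\mathbf s):=(\mathbf x_0,\mathbf y_0,\mathbf s_0)$.
>
> **While** $\mathbf x^T\mathbf s>\varepsilon$:
> 1. Solve (3) for $\mathbf p^-$ and for $\mathbf p^+$.
> 2. Take $\alpha_1=\sqrt{\beta\tau/n}$ and $\alpha_2=1$.
> 3. Replace $(\mathbf x,\mathbf y,\mathbf s)$ by the point (4).

These are the step-lengths of [5, Theorem 1]. The pseudocode of [5] takes the largest admissible $\alpha_1$ instead; Corollary 1 covers that rule.

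### 3.2 Analysis of the algorithm

Throughout this subsection we assume that

$$
0<\beta<1,\qquad 0<\tau\le\tfrac14,\qquad (\mathbf x,\mathbf y,\mathbf s)\in\mathcal W(\tau,\beta),\qquad \alpha_1=\sqrt{\beta\tau/n},\qquad\alpha_2=1.
$$

Define the scaled steps, together with their sum and difference, by

$$
\mathbf{dx}=\frac{\mathbf v(\mathbf x(\alpha)-\mathbf x)}{\mathbf x},\qquad
\mathbf{ds}=\frac{\mathbf v(\mathbf s(\alpha)-\mathbf s)}{\mathbf s},\qquad
\mathbf d=\mathbf{dx}+\mathbf{ds},\qquad
\mathbf q=\mathbf{dx}-\mathbf{ds}.
$$

Then

$$
\mathbf x(\alpha)=\frac{\mathbf x}{\mathbf v}(\mathbf v+\mathbf{dx}),\qquad
\mathbf s(\alpha)=\frac{\mathbf s}{\mathbf v}(\mathbf v+\mathbf{ds}),\qquad
\mathbf x(\alpha)\mathbf s(\alpha)=\tau\mu(\mathbf v+\mathbf{dx})(\mathbf v+\mathbf{ds}). \tag{5}
$$

Moreover,

$$
\mathbf d=\alpha_1\mathbf p^-+\mathbf p^+,\qquad \mathbf{dx}^T\mathbf{ds}=\frac{(\mathbf x(\alpha)-\mathbf x)^T(\mathbf s(\alpha)-\mathbf s)}{\tau\mu}=0. \tag{6}
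$$

The first relation is the last equation of (3) divided by $\mathbf x\mathbf s/\mathbf v=\tau\mu\mathbf v$. The second holds because the primal step lies in the kernel of $A$ and the dual step in its row space.

We begin with strict feasibility. The same computation bounds the new complementarity products from below.

**Lemma 2** *We have $\|\mathbf q\|^2\le2\beta$. The new point lies in $\mathcal F_+$, and $\mathbf x(\alpha)\mathbf s(\alpha)\ge\tau\mu\,(\mathbf e-\mathbf q^2/4)$.*

*Proof* The vectors $\mathbf p^-$ and $\mathbf p^+$ have disjoint supports, and $\|\mathbf p^-\|^2\le\|\mathbf v\|^2=n/\tau$ by Lemma 1(b). Hence (6) gives

$$
\|\mathbf q\|^2=\|\mathbf d\|^2=\alpha_1^2\|\mathbf p^-\|^2+\|\mathbf p^+\|^2\le\beta+\beta^2\le2\beta .
$$

Since $\alpha_1\le1$, we have $\mathbf d\ge\mathbf p$, and $\mathbf p\ge2(\mathbf e-\mathbf v)$ by Lemma 1(a). Therefore

$$
\mathbf w:=\mathbf v+\tfrac12\mathbf d\ \ge\ \mathbf e. \tag{7}
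$$

Now $\mathbf v+\mathbf{dx}=\mathbf w+\mathbf q/2$ and $\mathbf v+\mathbf{ds}=\mathbf w-\mathbf q/2$. Both vectors are positive, as $|q_i|<2$ for every $i$. Their product is $\mathbf w^2-\mathbf q^2/4\ge\mathbf e-\mathbf q^2/4$, and the claims follow from (5). $\square$

Next we estimate the duality gap. Put

$$
\theta=1-\sqrt\tau-\sqrt{\beta\tau},
$$

which is positive because $\tau\le1/4$ and $\beta<1$.

**Lemma 3** *We have $\mu(\alpha)\le(1-\theta\alpha_1)\mu$.*

*Proof* Summing the last equation of (5) and using (2) and (6), we get

$$
\frac{\mu(\alpha)}{\mu}=1+\frac\tau n\left(\alpha_1\mathbf v^T\mathbf p^-+\mathbf v^T\mathbf p^+\right). \tag{8}
$$

We have $\mathbf p^-\le\mathbf e-\mathbf v$ by Lemma 1(b), and $v_i<1$ wherever $p_i>0$. So, by the Cauchy–Schwarz inequality,

$$
\mathbf v^T\mathbf p^-\le\sqrt n\,\|\mathbf v\|-\|\mathbf v\|^2=-\frac n\tau\big(1-\sqrt\tau\big),
\qquad
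\mathbf v^T\mathbf p^+\le\mathbf e^T\mathbf p^+\le\beta\sqrt n=\frac n\tau\,\alpha_1\sqrt{\beta\tau}.
$$

Substituting these bounds into (8) proves the lemma. $\square$

It remains to check that the step does not leave the neighbourhood.

**Lemma 4** *The new point lies in $\mathcal W(\tau,\beta)$.*

*Proof* Lemmas 2 and 3 give $0<\mu(\alpha)\le\mu$ and $q_i^2\le2$, and thus

$$
\mathbf v(\alpha)^2\ge\frac{\mathbf x(\alpha)\mathbf s(\alpha)}{\tau\mu}\ge\mathbf e-\frac{\mathbf q^2}4\ge\frac12\mathbf e .
$$

In particular $\mathbf v(\alpha)>\mathbf e/2$. If $p_i(\alpha)>0$, then $v_i(\alpha)<1$, and Lemma 1(c) yields $p_i(\alpha)\le2(1-v_i(\alpha)^2)\le q_i^2/2$. Consequently

$$
\|\mathbf p(\alpha)^+\|\le\|\mathbf p(\alpha)^+\|_1\le\tfrac12\|\mathbf q\|^2\le\beta. \qquad\square
$$

### 3.3 Complexity of the algorithm

**Theorem 1** *Let $0<\beta<1$, $0<\tau\le1/4$, $\alpha_1=\sqrt{\beta\tau/n}$ and $\alpha_2=1$. Suppose that $(\mathbf x_0,\mathbf y_0,\mathbf s_0)\in\mathcal W(\tau,\beta)$ and $0<\varepsilon<\mathbf x_0^T\mathbf s_0$. Then Algorithm 1 is well defined, its iterates lie in $\mathcal W(\tau,\beta)$, and it reaches an $\varepsilon$-optimal solution after at most*

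$$
\left\lceil\frac1\theta\sqrt{\frac n{\beta\tau}}\,\log\frac{\mathbf x_0^T\mathbf s_0}\varepsilon\right\rceil
$$

*iterations, where $\theta=1-\sqrt\tau-\sqrt{\beta\tau}$. For $\beta=\tau=1/8$, this number is at most $\lceil16\sqrt n\log(\mathbf x_0^T\mathbf s_0/\varepsilon)\rceil$.*

*Proof* By Lemma 4 and induction, every iterate lies in $\mathcal W(\tau,\beta)$, so every step is defined. By Lemma 3, the $k$-th iterate satisfies

$$
\mathbf x_k^T\mathbf s_k\le(1-\theta\alpha_1)^k\,\mathbf x_0^T\mathbf s_0\le\exp(-k\theta\alpha_1)\,\mathbf x_0^T\mathbf s_0 .
$$

The right-hand side is at most $\varepsilon$ once $k\ge(\theta\alpha_1)^{-1}\log(\mathbf x_0^T\mathbf s_0/\varepsilon)$. For $\beta=\tau=1/8$ we have $\theta=7/8-1/\sqrt8>1/2$ and $\alpha_1=1/(8\sqrt n)$. $\square$

The case $\beta=\tau=1/8$ is Theorem 1 of [5]. If $\varepsilon\ge\mathbf x_0^T\mathbf s_0$, no iteration is needed.

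## 4 Comparison and variants

The proof above uses nothing from this section.

### 4.1 Comparison with the original proof

The analysis in [5] is organized around the linearized products $\mathbf h(\alpha)=\tau\mu(\mathbf v^2+\mathbf v\mathbf d)$. Its Lemma 10 gives a positive upper bound on $\|[\tau\mu(\alpha)\mathbf e-\mathbf h(\alpha)]^+\|$, which is then carried into the final estimate. This norm is in fact zero, since $\mu(\alpha)\le\mu$ and

$$
\mathbf v^2+\mathbf v\mathbf d\ge\mathbf v^2+\mathbf v\mathbf p=\frac{\mathbf v^2}{2\mathbf v-\mathbf e}\ge\mathbf e.
$$

Working with the mean $\mathbf w$ avoids $\mathbf h(\alpha)$ altogether, and it gives the positivity of each of $\mathbf x(\alpha)$ and $\mathbf s(\alpha)$ directly. The following parts of [5] are therefore not needed:

- the explicit lower bounds on $\mathbf v$ in the neighbourhood (Lemma 1 and Corollary 1 there);
- the estimates of $\mathbf h(\alpha)$ (Lemmas 2, 3 and 10);
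- the two results imported from [1] (in Lemmas 4 and 6);
- the lower bound on the new duality gap (Lemma 7);
- the monotonicity argument and numerical evaluation in $\beta$ and $\tau$ (Lemma 11).

For $\beta=\tau=1/8$, the constant hidden in the $O$-notation of [5] is somewhat smaller than 16. One more identity recovers it:

$$
\frac89(1-t^2)-t\,p(t)=\frac{2(t-1)(t-2)^2}{9(2t-1)}.
$$

This implies $\mathbf v\mathbf p^-\le\frac89(\mathbf e-\mathbf v^2)$, the inequality behind [5, Lemma 8], and hence $\mathbf v^T\mathbf p^-\le-\frac89\cdot\frac n\tau(1-\tau)$. Using this bound in Lemma 3 replaces $\theta$ by $\frac89(1-\tau)-\sqrt{\beta\tau}$, which is exactly the constant of [5].

### 4.2 The largest admissible step

**Corollary 1** *Theorem 1 remains true if each iteration uses $\alpha_2=1$ and the largest $\alpha_1\in[0,1]$ for which the point (4) lies in $\mathcal W(\tau,\beta)$.*

*Proof* Let $\mathcal S$ be the set of these admissible values of $\alpha_1$. By Lemma 4, it contains $\sqrt{\beta\tau/n}$. Formula (8) holds for every $\alpha_1$, and its right-hand side is nonincreasing in $\alpha_1$ because $\mathbf v^T\mathbf p^-\le0$. So the largest element of $\mathcal S$ reduces the gap at least as much as the step of Lemma 3, and the proof of Theorem 1 applies.

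To see that a largest element exists, we show that $\mathcal S$ is closed. For all $\alpha_1\in[0,1]$, Lemma 1(b) gives $\mathbf d\ge\mathbf p^->-\mathbf v$, so $n\mu(\alpha)=\tau\mu\,\mathbf v^T(\mathbf v+\mathbf d)>0$. Since $p(t)\to\infty$ as $t\downarrow1/2$, there is a constant $c>1/2$ with $\mathbf v(\alpha)\ge c\,\mathbf e$ for all $\alpha_1\in\mathcal S$. At a limit point of $\mathcal S$ we thus have $\mathbf x(\alpha),\mathbf s(\alpha)\ge\mathbf 0$ and $\mathbf x(\alpha)\mathbf s(\alpha)\ge c^2\tau\mu(\alpha)\mathbf e>\mathbf 0$. By continuity, $\|\mathbf p(\alpha)^+\|\le\beta$ holds there too. $\square$

### 4.3 Other search directions

The proof of Theorem 1 uses only the sign of $p$ and Lemma 1. It therefore also covers the fixed-step versions of the two other methods tested in [5], with $\mathcal W(\tau,\beta)$ defined through the corresponding function $p$. The order of complexity for these directions is known from [1] and [4].

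For $\varphi(t)=t$ we have $p(t)=1/t-t$. Lemma 1 follows from

$$
p(t)-2(1-t)=\frac{(1-t)^2}{t},\qquad p(t)+t=\frac1t,\qquad p(t)=\frac{1-t^2}{t},
$$

so Theorem 1 holds unchanged.

For $\varphi(t)=\sqrt t$ we have $p(t)=2(1-t)$. Parts (a) and (c) of Lemma 1 hold, and part (b) holds for $p/2$. If we take $\alpha_1=\frac12\sqrt{\beta\tau/n}$, the vector $\alpha_1\mathbf p^-$ obeys the same bounds as before, and we obtain the same iteration bound.

## 5 Conclusion

We have given a short proof that the algorithm of E.-Nagy and Varga, started in $\mathcal W(\tau,\beta)$, finds an $\varepsilon$-optimal solution in $O(\sqrt n\log(\mathbf x_0^T\mathbf s_0/\varepsilon))$ iterations for any fixed $0<\beta<1$ and $0<\tau\le1/4$. Damping the negative part of $\mathbf p$ keeps the scaled step short, and it can only increase the mean of the new scaled primal and dual vectors. For this reason, the difference-of-squares argument for full Newton steps carries over to the wide neighbourhood.

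## References

1. Ai, W., Zhang, S.: An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J Optim **16**(2), 400–417 (2005)
2. Darvay, Zs.: New interior point algorithms in linear programming. Adv Model Optim **5**(1), 51–92 (2003)
3. Darvay, Zs., Papp, I.M., Takács, P.R.: Complexity analysis of a full-Newton step interior-point method for linear optimization. Period Math Hung **73**(1), 27–42 (2016)
4. Darvay, Zs., Takács, P.R.: Large-step interior-point algorithm for linear optimization based on a new wide neighbourhood. Cent Eur J Oper Res **26**(3), 551–563 (2018)
5. E.-Nagy, M., Varga, A.: A new long-step interior point algorithm for linear programming based on the algebraic equivalent transformation. Corvinus Economics Working Papers 06/2021. Journal version: Cent Eur J Oper Res **31** (2023). Statement numbers refer to the working paper.
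6. E.-Nagy, M., Varga, A.: A new Ai–Zhang type interior point algorithm for sufficient linear complementarity problems. J Optim Theory Appl **202** (2024)
7. E.-Nagy, M., Varga, A.: A long-step interior point framework and a related function class for linear optimization. Preprint
8. Kojima, M., Mizuno, S., Yoshise, A.: A primal-dual interior point algorithm for linear programming. In: Progress in Mathematical Programming, pp. 29–47. Springer (1989)
9. Potra, F.A.: Interior point methods for sufficient horizontal LCP in a wide neighborhood of the central path with best known iteration complexity. SIAM J Optim **24**(1), 1–28 (2014)
10. Roos, C., Terlaky, T., Vial, J.-Ph.: Interior Point Methods for Linear Optimization, revised edn. Springer (2005)
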